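\documentclass[11pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]

\newcommand{\cdom}{\mathcal{C}}
\newcommand{\qdom}{\mathcal{D}}
\newcommand{\prox}{\mathcal{S}}
\newcommand{\Prog}{\mathcal{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Tp}{\mathrm{T}_{\Prog}}
\newcommand{\Sol}{\mathrm{Sol}}
\newcommand{\NAT}{\mathbb{N}}
\newcommand{\bt}{\mathbf{b}}
\newcommand{\tp}{\mathbf{t}}
\newcommand{\dleq}{\trianglelefteq}
\newcommand{\eqs}{\mathrel{=\!\,=}}
\newcommand{\cent}{\models_{\cdom}}
\newcommand{\ent}{\succcurlyeq}
\newcommand{\qc}[3]{#1\sharp #2 \Leftarrow #3}

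\title{A Short Proof of the Least Model Theorem\\ for CLP with Qualification and Proximity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SQCLP scheme of Rodr\'iguez-Artalejo and Romero-D\'iaz adds qualification values and proximity relations to Constraint Logic Programming. Its declarative semantics rests on the fact that every program has a least model, which is at once the least fixpoint of the immediate consequence operator, the union of the finite iterates of that operator, and the set of defined observables derivable in a Horn calculus. We give a short, self-contained proof under the original hypotheses: arbitrary programs, any admissible triple of parameters, and first-order constraints. We show that entailment carries single inference steps to single inference steps, and then read the theorem off one equation about the depth of proof trees. No lattice of interpretations, continuity argument or fixpoint theorem is needed.
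\end{abstract}

\section{Introduction}
\label{sec:intro}

Since \cite{VEK76}, the meaning of a logic program has been described in three equivalent ways: by a least model, by a least fixpoint and by derivability. Extensions of logic programming (shortly LP) have usually had to establish this equivalence again. One line of work attaches degrees to clauses and atoms, as in quantitative LP \cite{VE86} and qualified LP \cite{RR08}. A second line lets different symbols match to some degree, as in similarity-based LP \cite{Ses02}. A third line is constraint logic programming (shortly CLP) \cite{JL87}, for which \cite{GDL95} developed semantics whose interpretations contain non-ground constrained atoms.

Rodr\'iguez-Artalejo and Romero-D\'iaz brought the three lines together in the SQCLP scheme \cite{RR10,RR10TR}. Its parameters are a proximity relation $\prox$, a qualification domain $\qdom$ and a constraint domain $\cdom$, which must form an \emph{admissible triple}. Their main result, Theorems 3.1 and 3.2 of \cite{RR10TR}, is the threefold equivalence for this scheme. We call it the \emph{Least Model Theorem}. The only proof known to us is the one in that report; the conference version \cite{RR10} omits proofs, and the later paper \cite{CRR12} quotes the result. That proof builds a complete lattice of interpretations, shows that the immediate consequence operator is well defined and continuous on it, and applies the Knaster--Tarski theorem \cite{Tar55} and its refinement for continuous maps. It then translates between iterates and proof trees by an induction in both directions.

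A more direct approach is classical for LP. A program is a set of rules in the sense of Aczel \cite{Acz77}, and the statements that have a proof tree form the least set closed under those rules; see \cite{PS91,DAZ20}, and \cite{Cla79,DM93} for non-ground proof trees and their instances. This does not by itself settle the case of SQCLP. There, interpretations must also be closed under an \emph{entailment} relation which is not a rule of the calculus, and the immediate consequence operator must preserve this property.

In this note we prove the Least Model Theorem for arbitrary programs over any admissible triple, with first-order constraints. After two elementary facts on substitutions, the proof has two parts:
\begin{enumerate}
\item Entailment can be pushed through a \emph{single} inference step (Lemma \ref{lem:transfer}). This involves neither interpretations nor proof trees.
\item The sets $\M_k$ of defined observables with a proof of depth at most $k$ satisfy $\M_{k+1}=\Tp(\M_k)$, where $\Tp$ is the immediate consequence operator. For finite $k$ this equation identifies the iterates, and for $k=\infty$ it supplies the fixpoint.
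\end{enumerate}
The theorem and all the SQCLP notions are due to \cite{RR10,RR10TR}. The calculation behind the first part also occurs there, inside several separate proofs, and grading proofs by depth belongs to the classical approach just mentioned. Our contribution is an arrangement in which nothing else is required.

Section \ref{sec:domains} recalls the parameters of the scheme and proves the two facts on substitutions. Section \ref{sec:sqclp} recalls its semantics and proves the theorem. Section \ref{sec:conclusions} compares the argument with the earlier ones. None of our proofs relies on a cited result.

\section{Constraint Domains, Qualification \& Proximity}
\label{sec:domains}

\subsection{Constraints and their Solutions}

Fix a countably infinite set of variables, a set of \emph{basic values}, and disjoint ranked sets of \emph{constructors}, \emph{defined predicates} and \emph{primitive predicates}. \emph{Terms} are built from variables and basic values by applying constructors. An \emph{atom} is either an \emph{equation} $t \eqs s$ or an expression $p(t_1,\ldots,t_n)$, which is called \emph{defined} or \emph{primitive} according to $p$. A \emph{substitution} maps variables to terms. Substitutions act on the right, so that $o(\sigma\theta)=(o\sigma)\theta$, and $\theta[X\mapsto t]$ is the result of changing the value of $\theta$ at $X$ to $t$.

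\begin{defn}[Constraints and solutions]
A \emph{constraint domain} $\cdom$ assigns a truth value to each ground primitive atom. A ground equation is true iff its two sides are identical. \emph{Constraints} are built from equations and primitive atoms with $\land$, $\exists$ and possibly other first-order connectives and quantifiers. Substitutions act on them without capturing variables.

A \emph{valuation} maps every variable to a ground term. We write $\Sol(\pi)$ for the set of valuations that satisfy the constraint $\pi$, and $\Sol(\Pi)$ for those that satisfy all members of the set $\Pi$. The notation $\Pi\cent\pi$ means $\Sol(\Pi)\subseteq\Sol(\pi)$, and likewise with a set in place of $\pi$. \qed
\end{defn}

The first fact we need is the usual substitution lemma of first-order logic. We include its textbook proof.

\begin{lem}[Substitution in constraints]
\label{lem:con}
If $\Pi\cent\pi$ and $\Pi'\cent\Pi\theta$, then $\Pi'\cent\pi\theta$.
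\end{lem}
\begin{proof}
We claim that, for any constraint $\rho$, substitution $\theta$ and valuations $\eta,\nu$ such that $X\nu=X\theta\eta$ for all $X$ free in $\rho$,
\[
\eta\in\Sol(\rho\theta)\iff\nu\in\Sol(\rho).
\]
Use induction on $\rho$. If $\rho$ is atomic, then $\rho\theta\eta=\rho\nu$. Connectives are immediate. For a quantifier $Q$ we have $(QX\rho_0)\theta=QZ(\rho_0\,\theta[X\mapsto Z])$, where $Z$ occurs in no $Y\theta$ with $Y$ free in $QX\rho_0$. The induction hypothesis then applies to $\rho_0$, $\theta[X\mapsto Z]$, $\eta[Z\mapsto u]$ and $\nu[X\mapsto u]$ for every ground term $u$, which proves the claim.

Now let $\eta\in\Sol(\Pi')\subseteq\Sol(\Pi\theta)$ and put $\nu=\theta\eta$. The claim gives first $\nu\in\Sol(\Pi)\subseteq\Sol(\pi)$ and then $\eta\in\Sol(\pi\theta)$.\footnote{Read literally, \cite{RR10TR} lets a valuation $\eta$ leave variables unbound and requires $\rho\eta$ to be ground in the atomic case, although its Lemma 2.2 presupposes total valuations. The proof covers that reading too. Assume in the claim only that $X\nu$ and $X\theta\eta$ are equal or both non-ground, count ``unbound'' among the values $u$, and let the final $\nu$ leave $X$ unbound when $X\theta\eta$ is not ground. Our later proofs use valuations only through this lemma.}
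\end{proof}

\subsection{Qualification Domains and Proximity Relations}

\begin{defn}[Admissible triples]
A \emph{qualification domain} $\qdom=\langle D,\dleq,\bt,\tp,\circ\rangle$ is a lattice with bottom $\bt$, top $\tp$ and meet $\sqcap$, together with an associative, commutative and monotonic operation $\circ$ that has unit $\tp$ and distributes over $\sqcap$. A \emph{proximity relation} is a symmetric map $\prox$ from pairs of symbols (variables, basic values, constructors and predicates) to $D$ such that $\prox(x,x)=\tp$. The triple $\langle\prox,\qdom,\cdom\rangle$ is \emph{admissible} iff:
\begin{enumerate}
\item Whenever $x\neq y$ and $\prox(x,y)\neq\bt$, the symbols $x,y$ are two basic values, two constructors of equal arity or two defined predicates of equal arity.
\item Under some injective coding of $D\setminus\{\bt\}$ by ground terms, this set and the relation $x\dleq y\circ z$ on it are definable by constraints. \qed
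\end{enumerate}
\end{defn}

An admissible triple is fixed from now on. Its proximity relation is lifted to terms as follows.

\begin{defn}[Term proximity]
\label{def:prox}
Put $\prox(t,t)=\tp$ for every term $t$, keep the given value on pairs of basic values, and for constructors $c,c'$ of equal arity put
\[
\prox\bigl(c(t_1,\ldots,t_n),c'(s_1,\ldots,s_n)\bigr)=\prox(c,c')\sqcap\prox(t_1,s_1)\sqcap\cdots\sqcap\prox(t_n,s_n).
\]
All other pairs of terms get the value $\bt$.\footnote{Definition 2.15 of \cite{RR10TR} has no explicit case for basic values. The degree given to two distinct basic values plays no role below.} For $d\neq\bt$, we write $t\approx_{d,\Pi}s$ iff some terms $\hat t,\hat s$, called \emph{witnesses}, satisfy $\Pi\cent t\eqs\hat t$, $\Pi\cent s\eqs\hat s$ and $d\dleq\prox(\hat t,\hat s)$. \qed
\end{defn}

The second fact is that instantiation cannot lower proximity.

\begin{lem}[Substitution in terms]
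\label{lem:prox}
$\prox(t,s)\dleq\prox(t\theta,s\theta)$ for all terms $t,s$ and substitutions $\theta$.
\end{lem}
\begin{proof}
Use induction on $t$. The claim is immediate if $t=s$, if both terms are ground, or if $\prox(t,s)=\bt$. Otherwise $t$ and $s$ begin with constructors of equal arity. Then the induction hypothesis applies to their arguments, and $\sqcap$ is monotonic.
\end{proof}

\section{The Semantics of SQCLP Programs}
\label{sec:sqclp}

\subsection{Programs, Proofs and Models}

A \emph{program} $\Prog$ is a possibly infinite set of clauses
\[
p(t_1,\ldots,t_n)\xleftarrow{\alpha}B_1\sharp w_1,\ldots,B_m\sharp w_m .
\]
Here $p$ is a defined predicate, the $B_j$ are atoms, and the \emph{attenuation factor} $\alpha$ lies in $D\setminus\{\bt\}$. Each \emph{threshold} $w_j$ is either an element of $D\setminus\{\bt\}$ or the symbol `?', which imposes no condition. The semantics of programs is expressed by statements of the following kind.

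\begin{defn}[Observables and entailment]
An \emph{observable} is a statement $\qc{A}{d}{\Pi}$, where $A$ is an atom, $d\in D\setminus\{\bt\}$, and $\Pi$ is a finite set of constraints with $\Sol(\Pi)\neq\emptyset$. It is \emph{defined} iff $A$ is. \emph{Entailment} between observables is given by
\[
(\qc{A}{d}{\Pi})\ent(\qc{A'}{d'}{\Pi'})
\quad\text{iff}\quad
A'=A\theta,\ \ d'\dleq d\ \text{ and }\ \Pi'\cent\Pi\theta\ \text{ for some }\theta .
\]
A set of observables is \emph{closed} iff it contains every observable entailed by one of its members. An \emph{interpretation} is a closed set of defined observables. \qed
\end{defn}

Note that $\emptyset$ is closed and that any union of closed sets is closed.

\begin{defn}[The calculus SQCHL]
A \emph{step} is an instance of one of the following three rules in which the premises and the conclusion are observables.
\begin{description}
\item[SQPA] Infer $\qc{\kappa}{d}{\Pi}$ from no premises, if $\kappa$ is primitive and $\Pi\cent\kappa$.
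\item[SQEA] Infer $\qc{(t\eqs s)}{d}{\Pi}$ from no premises, if $t\approx_{d,\Pi}s$.
\item[SQDA] For a clause of $\Prog$ as displayed above and a substitution $\sigma$, infer
\[
\frac{\bigl(\qc{(t'_i\eqs t_i\sigma)}{d_i}{\Pi}\bigr)_{1\le i\le n}\qquad
      \bigl(\qc{B_j\sigma}{e_j}{\Pi}\bigr)_{1\le j\le m}}
     {\qc{p'(t'_1,\ldots,t'_n)}{d}{\Pi}}
\]
if $d_0=\prox(p',p)\neq\bt$, $w_j\dleq e_j$ whenever $w_j\neq{?}$, and
$d\dleq\bigl(\bigsqcap_{i=0}^{n}d_i\bigr)\sqcap\bigl(\alpha\circ\bigsqcap_{j=1}^{m}e_j\bigr)$.
\end{description}
A \emph{proof tree} is a finite tree built from steps, and $\Prog\vdash\varphi$ means that $\varphi$ is the root of one. The \emph{depth} of a proof tree is the largest number of \textbf{SQDA} steps on a branch. \qed
\end{defn}

\begin{defn}[Immediate consequences and models]
\label{def:models}
Let $\E$ be the set of conclusions of \textbf{SQPA} and \textbf{SQEA} steps, and let $\I$ be a set of defined observables.
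\begin{enumerate}
\item An observable is \emph{valid in} $\I$ iff it belongs to $\I\cup\E$.
\item $\Tp(\I)$ is the set of conclusions of those \textbf{SQDA} steps whose premises are all valid in $\I$.
\item $\I$ is a \emph{model} of $\Prog$ iff it is an interpretation and $\Tp(\I)\subseteq\I$.
\item $\Prog\models\varphi$ means that $\varphi$ is valid in every model of $\Prog$. \qed
\end{enumerate}
\end{defn}

These are Definitions 3.2--3.4 of \cite{RR10TR}, where the same conditions are written out without naming the rules. There, validity of primitive and equational observables is defined by the side conditions of \textbf{SQPA} and \textbf{SQEA}. Conditions (a)--(d) for an immediate consequence are the side conditions of \textbf{SQDA} together with the validity of its premises. By its definition, $\Tp$ is monotonic with respect to inclusion.

\subsection{The Least Model Theorem}

The next lemma contains all that we need to know about entailment.

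\begin{lem}[Transfer Lemma]
\label{lem:transfer}
Suppose that a step infers $\varphi$ from $\psi_1,\ldots,\psi_l$ and that $\varphi\ent\varphi'$. Then a step of the same rule infers $\varphi'$ from some $\psi'_1,\ldots,\psi'_l$ with $\psi_i\ent\psi'_i$ for all $i$.
\end{lem}
\begin{proof}
Write $\varphi=(\qc{A}{d}{\Pi})$ and $\varphi'=(\qc{A\theta}{d'}{\Pi'})$, where $d'\dleq d$ and $\Pi'\cent\Pi\theta$.
\begin{description}
\item[SQPA] From $\Pi\cent A$ we get $\Pi'\cent A\theta$ by Lemma \ref{lem:con}.
\item[SQEA] If $\hat t,\hat s$ witness $t\approx_{d,\Pi}s$, then $\hat t\theta,\hat s\theta$ witness $t\theta\approx_{d',\Pi'}s\theta$. Indeed, the two equations carry over by Lemma \ref{lem:con}, and $d'\dleq d\dleq\prox(\hat t,\hat s)\dleq\prox(\hat t\theta,\hat s\theta)$ by Lemma \ref{lem:prox}.
\item[SQDA] Keep the clause and the values $d_i,e_j$, and replace $\sigma$, $t'_i$, $\Pi$, $d$ by $\sigma\theta$, $t'_i\theta$, $\Pi'$, $d'$. Each premise $\qc{B}{e}{\Pi}$ becomes the observable $\qc{B\theta}{e}{\Pi'}$, which it entails through $\theta$. The only side condition affected is the upper bound on $d$, which also bounds $d'$. \qedhere
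\end{description}
\end{proof}

We can now prove the main result.

\begin{thm}[Least Model Theorem {\cite[Theorems 3.1 and 3.2]{RR10TR}}]
\label{thm:main}
Let $\Prog$ be any program over an admissible triple. Then $\Tp$ maps interpretations to interpretations, $\Prog$ has a least model $\M_\Prog$, $\Tp$ has a least fixpoint, and
\[
\M_\Prog=\mathrm{lfp}(\Tp)=\bigcup_{k\in\NAT}\Tp^{k}(\emptyset)
=\{\varphi\mid\varphi\text{ is a defined observable and }\Prog\vdash\varphi\}.
\]
\end{thm}
\begin{proof}
By Lemma \ref{lem:transfer} for the two rules without premises, $\E$ is closed. So if $\I$ is closed then $\I\cup\E$ is closed, and by the same lemma for \textbf{SQDA}, so is $\Tp(\I)$. This is the first assertion.

For $k\in\NAT\cup\{\infty\}$, let $\M_k$ be the set of defined observables that have a proof tree of depth at most $k$. Then $\M_0=\emptyset$, and $\M_\infty=\bigcup_{k\in\NAT}\M_k$ is the set of derivable defined observables. The remaining derivable observables are the members of $\E$, whose proofs have depth $0$. A proof tree of depth at most $k+1$ for a defined observable is exactly an \textbf{SQDA} step together with a proof tree of depth at most $k$ for each of its finitely many premises. A premise has such a tree iff it lies in $\M_k\cup\E$. Hence, with $\infty+1=\infty$,
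\begin{equation}
\M_{k+1}=\Tp(\M_k)\qquad\text{for all }k\in\NAT\cup\{\infty\}. \tag{$\star$}
\end{equation}

For finite $k$, $(\star)$ gives $\M_k=\Tp^k(\emptyset)$, which is closed by the first assertion. Therefore the union $\M_\infty$ is an interpretation. For $k=\infty$, $(\star)$ says that it is a fixpoint of $\Tp$, and thus a model.

Finally, let $\I$ be any model or fixpoint, so that $\Tp(\I)\subseteq\I$. We have $\M_0\subseteq\I$, and $\M_k\subseteq\I$ implies $\M_{k+1}=\Tp(\M_k)\subseteq\Tp(\I)\subseteq\I$. Thus $\M_\infty\subseteq\I$, so $\M_\infty$ is both the least model and the least fixpoint.
\end{proof}

\begin{cor}[Soundness and completeness {\cite[Corollary 3.1]{RR10TR}}]
For any program $\Prog$ over an admissible triple and any observable $\varphi$, the following are equivalent:
\[
(a)\ \ \Prog\vdash\varphi\qquad\quad (b)\ \ \Prog\models\varphi\qquad\quad (c)\ \ \varphi\text{ is valid in }\M_\Prog .
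\]
\end{cor}
\begin{proof}
Both $(a)$ and $(c)$ say that $\varphi\in\M_\Prog\cup\E$. So does $(b)$, because $\M_\Prog$ is a model contained in every model.
\end{proof}

The following example shows that the Transfer Lemma cannot be replaced by general facts about rule sets.

\begin{exmp}[Closure is not automatic]
Let $\qdom$ be $[0,1]$ with the usual order and multiplication. Take constants $a,a'$ with $\prox(a,a')=0$, and let $\Prog$ consist of the fact $p(a)\xleftarrow{1}$. Suppose that, contrary to Definition \ref{def:prox}, we set $\prox(X,a)=1$ for some variable $X$. The steps would still form a rule set, and $(\star)$ would still hold. However, $\qc{p(X)}{1}{\emptyset}$ would be derivable, while $\qc{p(a')}{1}{\emptyset}$, which it entails, would not. The derivable defined observables would then fail to be an interpretation. \qed
\end{exmp}

\section{Conclusions}
\label{sec:conclusions}

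We have derived the Least Model Theorem for SQCLP from two facts on substitutions, one inspection of the three inference rules and the equation $(\star)$. The proof in \cite{RR10TR} passes through seven auxiliary results and two general fixpoint theorems. The items below, which use the numbering of that report, indicate what has become of them.
\begin{enumerate}
\item Substitution in constraints (Lemma 2.1) is retained.
\item The description of proximity by term positions (Lemma 2.5) is replaced by the inequality $\prox(t,s)\dleq\prox(t\theta,s\theta)$.
\item The separate preservation arguments for $\approx_{d,\Pi}$, for validity and for $\Tp$ (Lemma 2.8 and Propositions 3.1 and 3.3(1)) become the Transfer Lemma.
\item The descriptions of models and of program-independent inferences (Proposition 3.3(3) and Lemma 3.1(1)) are immediate once validity and $\Tp$ are written in terms of steps.
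\item The complete lattice of interpretations (Proposition 3.2), the continuity of $\Tp$ (Proposition 3.3(2)) and both fixpoint theorems are not needed.
\item The two-way induction proving Theorem 3.2 is not needed either. It counts all the \textbf{SQDA} steps of a tree, a measure that does not match the iterates of $\Tp$. Depth matches them exactly: $\Tp^k(\emptyset)$ is the set of defined observables with a proof of depth at most $k$.
\end{enumerate}

Another route can be assembled from known parts, by combining the general theory of rule sets \cite{Acz77,DAZ20} with the Entailment Property for Programs \cite[Lemma 3.1(2)]{RR10TR}. On top of that theory, it needs an induction on proof trees for the entailment property, and then a further argument that $\Tp(\I)$ is closed for an arbitrary interpretation $\I$. Treating single steps makes one argument serve both purposes. The entailment property itself, including preservation of the shape of the tree, follows by applying the Transfer Lemma from the root to the leaves.

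Finally, our proof never uses the axioms for $\circ$, the symmetry of $\prox$ or the coding of $\qdom$ in $\cdom$. Of the side conditions of \textbf{SQDA}, it uses only that they mention neither terms nor constraints and that they remain true when $d$ decreases. It therefore applies unchanged if the bound on $d$ is replaced, in both the calculus and $\Tp$, by any other function of the clause and of the values $d_i$ and $e_j$.

\begin{thebibliography}{99}

\bibitem{Acz77}
P.~Aczel. An introduction to inductive definitions. In J.~Barwise (ed.), \emph{Handbook of Mathematical Logic}, North-Holland, 1977, 739--782.

\bibitem{CRR12}
R.~Caballero, M.~Rodr\'iguez-Artalejo and C.~A. Romero-D\'iaz. A transformation-based implementation for CLP with qualification and proximity. arXiv:1201.5418, 2012.

\bibitem{Cla79}
K.~L. Clark. \emph{Predicate Logic as a Computational Formalism}. Research Report 79/59, Department of Computing, Imperial College, London, 1979.

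\bibitem{DAZ20}
F.~Dagnino, D.~Ancona and E.~Zucca. Flexible coinductive logic programming. arXiv:2008.02140, 2020.

\bibitem{DM93}
P.~Deransart and J.~Ma{\l}uszy\'nski. \emph{A Grammatical View of Logic Programming}. MIT Press, 1993.

\bibitem{GDL95}
M.~Gabbrielli, G.~M. Dore and G.~Levi. Observable semantics for constraint logic programs. \emph{Journal of Logic and Computation} 5(2), 1995, 133--171.

\bibitem{JL87}
J.~Jaffar and J.-L. Lassez. Constraint logic programming. In \emph{Proceedings of POPL'87}, ACM, 1987, 111--119.

\bibitem{PS91}
L.~C. Paulson and A.~W. Smith. Logic programming, functional programming, and inductive definitions. In \emph{Extensions of Logic Programming}, Springer, 1991. arXiv:cs/9301109.

\bibitem{RR08}
M.~Rodr\'iguez-Artalejo and C.~A. Romero-D\'iaz. A generic scheme for qualified logic programming. arXiv:1008.3863.

\bibitem{RR10}
M.~Rodr\'iguez-Artalejo and C.~A. Romero-D\'iaz. A declarative semantics for CLP with qualification and proximity. \emph{Theory and Practice of Logic Programming} 10 (ICLP 2010 issue), 2010. arXiv:1007.3629.

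\bibitem{RR10TR}
M.~Rodr\'iguez-Artalejo and C.~A. Romero-D\'iaz. \emph{Fixpoint \& Proof-theoretic Semantics for CLP with Qualification and Proximity}. Technical Report SIC-1-10, Universidad Complutense, Madrid, 2010. arXiv:1009.1977.

\bibitem{Ses02}
M.~I. Sessa. Approximate reasoning by similarity-based SLD resolution. \emph{Theoretical Computer Science} 275, 2002, 389--426.

\bibitem{Tar55}
A.~Tarski. A lattice-theoretical fixpoint theorem and its applications. \emph{Pacific Journal of Mathematics} 5, 1955, 285--309.

\bibitem{VE86}
M.~H. van Emden. Quantitative deduction and its fixpoint theory. \emph{Journal of Logic Programming} 3(1), 1986, 37--53.

\bibitem{VEK76}
M.~H. van Emden and R.~A. Kowalski. The semantics of predicate logic as a programming language. \emph{Journal of the ACM} 23(4), 1976, 733--742.

\end{thebibliography}

\end{document}
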